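# The Price of Robust Incentive Compatibility in Biased School Admissions: A Tight Factor of Two for a Disadvantaged Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Faenza, Gupta, Vuorinen and Zhang study how to distribute training vouchers among disadvantaged students whose test scores understate their potential. Their optimal deterministic policies reward deliberate underperformance. Their proportional lottery removes this incentive only for students who optimize expected rank, and their distribution-free lotteries must favor top students. We determine the worst-case cost of removing the incentive for every student.

**Methodology/results:** We work in their continuous market, with potentials continuously distributed on a half-line. We allow the planner to give a student, at full price, the training she would have obtained by scoring lower. A program is *robust* if underperforming never helps, whatever the student's attitude to risk. If at most half of the students are disadvantaged, a robust lottery with budget $2c$ leaves no more total mistreatment than any program with budget $c$. No smaller factor works for all distributions, even in large finite markets with mechanisms that see all scores. If log-potentials have a log-concave density and the disadvantaged share is at most $2/5$, the tight factor is $3/2$. For such shares we also solve the Pareto case exactly. For ex-post maximum mistreatment, robustness costs nothing.

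**Managerial implications:** A planner who fears manipulation can still target average performers. It suffices to offer the students just above the target range the training they could have obtained by gaming the program.

## 1 Introduction

Test preparation can help disadvantaged students reach the schools that match their ability, but it is too expensive to offer to everyone. Faenza, Gupta, Vuorinen and Zhang (2020), henceforth FGVZ, model this problem for New York City's Specialized High Schools. They find that training vouchers do the most good when they go to average performers.

Such targeting invites stronger students to score lower on purpose, and FGVZ prove three results about this.

- A deterministic policy is incentive compatible only if it serves everyone above a cutoff (their Lemma 6).
- Their *Proportional-to-Mistreatment* (PropM) lottery is incentive compatible in expected rank, for Pareto potentials and suitable parameters (their Theorem 7).
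- A smooth lottery is incentive compatible for every distribution only if it is *Increasing-with-Potential* (IwP), meaning that stronger students have weakly better odds (their Theorem 12).

These results suggest that a planner who wants dependable incentives must give up targeting. We show how far that conclusion can be improved.

In FGVZ's model, a student who underperforms and wins a voucher is trained only up to the level she displayed. Vouchers therefore come in levels. We let the planner assign a lower level directly, at the price of a full voucher, and we break the resulting ties by the original score. The rest of the market is unchanged.

### 1.1 Contributions

Let $p$ be the share of disadvantaged students. Throughout, potentials have a continuous distribution whose support is a half-line.

1. **Twice the budget suffices.** For $p\le 1/2$, a robust program with budget $2c$ matches the total mistreatment of every program with budget $c$, even if the latter faces honest students (Theorem 4).

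2. **Twice the budget is necessary.** The factor 2 is tight, even against lotteries that are incentive compatible in expected rank. The bound extends to large finite markets, where a mechanism may use all scores and correlate its decisions, and need only be truthful in the ordinal Bayesian sense (Theorem 5). No finite factor works for IwP lotteries (Proposition 6).

3. **Log-concave and Pareto potentials.** For $p\le 2/5$, the tight factor is $3/2$ when log-potentials have a log-concave density (Theorem 7). For the same range of $p$, we find an optimal robust program for Pareto potentials at every budget (Theorem 8).

4. **Maximum mistreatment.** A deterministic robust rule minimizes ex-post maximum mistreatment among all programs. For Pareto potentials, its outcomes are also individually fair ex post (Theorem 9). For Pareto potentials and budgets tending to zero, the best robust lottery lowers maximum expected mistreatment at least twice as fast as PropM (Proposition 10).

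Section 2 presents the model. Sections 3 and 4 treat total and maximum mistreatment, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.2 Related Work

The market, the mistreatment measures and the policies we compare against are due to FGVZ. We know of no later work that bounds the cost of incentive compatibility in their model. Multiplicative bias was introduced by Kleinberg and Raghavan (2018), and was studied for rankings by Celis et al. (2020). Those papers constrain the selection rule, whereas vouchers act before selection.

Our incentive requirement is the stochastic dominance notion of Gibbard (1977) and Bogomolnaia and Moulin (2001). For its Bayesian version, see Majumdar and Sen (2004). Misreports are restricted, as in Green and Laffont (1986). Liu et al. (2021) and Li and Qiu (2026) show that randomization helps when competing applicants can raise their scores at a cost. Here applicants lower their scores, and the resource being allocated changes the ranking itself.

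Comparing against an optimum that has fewer resources is known as resource augmentation (Sleator and Tarjan, 1985; Roughgarden and Tardos, 2002). Caragiannis et al. (2016) apply it to truthful facility assignment. Our basic rule grants directly the outcome that students would reach by bunching at an eligibility boundary, a response familiar from tax notches (Kleven and Waseem, 2013). Our contribution is to show where to place such rules, how to randomize among them, and that their worst-case guarantee cannot be beaten.

## 2 A continuous market with voucher levels

There is a mass $1-p$ of non-disadvantaged students $G_1$ and a mass $p\in(0,1)$ of disadvantaged students $G_2$. In both groups, the true potential $Z$ has a continuous cdf $F$ that vanishes at some $\theta_0\ge0$ and is strictly increasing on $[\theta_0,\infty)$. Students in $G_1$ score $Z$. Untrained students in $G_2$ score $\beta Z$, where $\beta\in(0,1)$. Schools form the interval $[0,1]$, with $0$ the best, and are filled in order of score.

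**Standings.** The *standing* of a score $\theta$ is $\bar F(\theta)=1-F(\theta)$, so smaller standings are better. We identify a $G_2$ student with the standing $x$ of her potential, which is uniform on $(0,1)$. Her untrained standing and her *gap* are
$$g(x)=\bar F\big(\beta\bar F^{-1}(x)\big),\qquad w(x)=g(x)-x .$$
The function $g$ is continuous on $[0,1]$ and strictly increasing until it reaches $1$. The gap is positive on $(0,1)$ and vanishes at both ends. Since $g$ is nondecreasing,
$$w(x+r)\ge w(x)-r\qquad(r\ge0).\tag{1}$$
For $\mathrm{Pareto}(1,\alpha)$ potentials we write $b=\beta^\alpha$. Then $g(x)=\min\{x/b,1\}$.

**Programs.** Student $x$ can report any $x'\ge x$ by underperforming. A *program* assigns to each report $x$ a random final standing $Y_x\in[x,g(x)]$, independently across students. A voucher is used whenever $Y_x<g(x)$. Equal final standings are ordered by report. With $\rho(x)=\Pr(Y_x<g(x))$, the *cost* and the *gain* of the program are
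$$C=\int_0^1\rho(x)\,dx,\qquad G=\int_0^1\mathbb E[g(x)-Y_x]\,dx .$$
The randomized voucher programs (RVPs) of FGVZ are those with $Y_x\in\{x,g(x)\}$. An RVP is IwP if $\rho$ is nonincreasing in $x$.

**Mistreatment.** Without bias, student $x$ attends school $x$. Under a program, her expected school is $x+D(x)$, where
$$D(x)=(1-p)\,\mathbb E[Y_x-x]+p\,\big(\mathrm{in}(x)-\mathrm{out}(x)\big).\tag{2}$$
Here $\mathrm{in}(x)=\int_x^1\Pr(Y_t<Y_x)\,dt$ counts the $G_2$ students who overtake her, and $\mathrm{out}(x)=\int_0^x\Pr(Y_x<Y_t)\,dt$ counts those she overtakes.

The *total displacement* is $\Delta=\int D$. The *total mistreatment*, which FGVZ call PAUC, is $\sigma=\int D^+$. Put $W=\int w$ and $\Lambda=\frac1{1-p}\int D^-\ge0$. Since $\int\mathrm{in}=\int\mathrm{out}$,
$$\Delta=(1-p)(W-G),\qquad \sigma=(1-p)(W-G+\Lambda).\tag{3}$$

FGVZ call a program incentive compatible if $x+D(x)$ is nondecreasing. We refer to this as incentive compatibility *in expected rank*, and we ask for more.

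**Definition 1.** A program is *robust* if no student can raise, by underperforming, her probability of attending school $j$ or better, for any $j\in[0,1]$.

A *monotone rule* is a deterministic program $Y_x=h(x)$ with $h$ nondecreasing. Under such a rule, no $G_2$ student overtakes another, so $\Lambda=0$.

**Lemma 2.** *The following are equivalent:*

*(a) the program is robust;*

*(b) $\Pr(Y_x\le y)$ is nonincreasing in $x$ for every $y$;*

*(c) the program can be run by drawing a random monotone rule for each student, independently of her report.*

*In particular, an RVP is robust if and only if it is IwP.*

By (c), honesty remains optimal after a student has seen her draw. Viewed as a map from scores to scores, a monotone rule also stays truthful if the planner has misjudged $F$. It even stays truthful under heterogeneous preferences, because students then choose schools in order of final score, and moving down that order only removes options.

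**Example 3.** Take Pareto potentials with $\alpha=3$, $\beta=0.8$, $p=1/4$ and budget $1/4$. PropM is then incentive compatible in expected rank. Suppose Nora has potential $1.5$ and cares only about reaching a score of $1.3$. Untrained, she scores $1.2$. Under PropM she succeeds with probability about $0.29$ if she is honest, and about $0.44$ if she poses as having potential $1.3$.

## 3 Total Mistreatment

### 3.1 Bands

A *band* is an interval $(a,z)\subseteq(0,1)$ with $g(a)\le z$ and $g(a)<1$. Its rule is
$$h(x)=\max\{x,g(a)\}\ \text{ on }(a,z),\qquad h(x)=g(x)\ \text{ elsewhere}.$$
Students in $[g(a),z)$ are fully debiased. Students in $(a,g(a))$ would profit from imitating them, and are instead trained up to standing $g(a)$. This rule is monotone, as is the rule obtained by combining disjoint bands.

A band costs $z-a$. If vouchers are priced at $\lambda$, its net value $G-\lambda C$ is
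$$V_\lambda(a,z)=\int_a^z(w-\lambda)\,dx-\tfrac12w(a)^2.\tag{4}$$
The last term is a fixed charge for truthfulness. Because of this charge, a small budget can be better spent on a wide band offered with small probability than on a narrow band.

### 3.2 General distributions

**Theorem 4.** *For every $F$, $\beta$ and $c$, there is a robust program $\pi^*$ of cost at most $2c$ such that, for every program $\pi$ of cost at most $c$:*

1. *$\Delta(\pi^*)\le\Delta(\pi)$ for every $p$;*
2. *$\sigma(\pi^*)\le\sigma(\pi)$ if $p\le1/2$.*

The proof is in Appendix B. For a suitable $\lambda$, we place a band on each stretch where $w>\lambda$, provided that $w$ exceeds $2\lambda$ somewhere on it. By (1), the descent from $2\lambda$ to $\lambda$ yields a surplus of at least $\lambda^2/2$, which pays the fixed charge. Meeting the budget exactly may require a lottery. Students then overtake each other, and most of the proof goes into bounding $\Lambda$.

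For the lower bound we also consider *finite markets*. There are $n$ students with i.i.d. potentials, and $\lfloor pn\rfloor$ of them are in $G_2$. A student's school is the fraction of students ranked ahead of her, with ties broken arbitrarily.

A *mechanism with budget $c$* sees all reports. It chooses the final standings $Y_i\in[x_i,g(x_i)]$ of the $G_2$ students with any joint distribution, never giving vouchers to more than a fraction $c$ of them. It is *Bayesian robust* if Definition 1 holds for each $G_2$ student when the others are honest and probabilities include the draw of their potentials.

**Theorem 5.** *Fix $p,\beta\in(0,1)$ and $0<K<2$. There is a distribution $F$ such that, for every sufficiently small $c>0$, some RVP $\rho$ of cost $c$ is incentive compatible in expected rank and satisfies the following.*

1. *Every robust program of cost at most $Kc$ has $\sigma\ge\Delta>\sigma(\rho)$.*
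2. *For all large $n$, under every Bayesian robust mechanism with budget $Kc$, the expected average displacement of the $G_2$ students exceeds $\sigma(\rho)$ by a positive margin independent of $n$.*

Without voucher levels, Lemma 2 leaves only the IwP lotteries. These can be extremely wasteful.

**Proposition 6.** *For all $p,\beta\in(0,1)$ and $\varepsilon\in(0,1/2)$, there is a distribution for which one deterministic band of cost $\varepsilon$ has smaller total mistreatment than every IwP lottery of cost at most $1-2\varepsilon$.*

Both results are proved in Appendix C.

### 3.3 Log-concave and Pareto potentials

The next hypothesis covers Pareto, lognormal, gamma and Weibull potentials.

**Theorem 7.** *Suppose $\log Z$ has a log-concave density. Then Theorem 4 holds with $\frac32c$ in place of $2c$, provided that $p\le2/5$ in part 2. For Pareto potentials with $\beta^\alpha=1/2$, no smaller factor works for all budgets.*

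**Theorem 8.** *Let potentials be Pareto and let $s=\sqrt{b(1-b)}$. Every robust program of cost at most $c\in(0,1)$ satisfies*
$$\sigma\ \ge\ \frac{(1-p)(1-b)}2\cdot\begin{cases}1-\dfrac{2c}{1+s}&\text{if }c\le s,\\[3mm]\dfrac{(1-c)^2}{1-s^2}&\text{if }c\ge s.\end{cases}$$
*If $c\ge s$ or $p\le2/5$, equality is attained by offering each student the band*
$$\Big(\frac{b^2\lambda}{1-b},\ 1-\lambda\Big),\qquad\text{where }\lambda=\frac{(1-b)(1-\max\{c,s\})}{1-s^2},$$
*with probability $\min\{1,c/s\}$.*

The proofs are in Appendix D. Since $s\le1/2$, this optimum is deterministic whenever the budget covers half of $G_2$.

**A numerical illustration.** FGVZ fit $\alpha=8.856$, $\beta=0.882$ and $p=0.319$ to New York data. For these values and $c=0.1$, the optimal robust lottery covers standings from about 7% to 54%. Winners better than the 22% mark are trained up to that mark. The formulas give the following reductions.

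| Program | Robust | Reduction in $\sigma$ |
|---|---|---|
| FGVZ's optimal interval, with honest students | no | 16.5% |
| Theorem 8 | yes | 13.6% |
| Best IwP lottery | yes | at most 12.7% |
| Vouchers for the top students | yes | 3.0% |

At these parameters the advantage over the best IwP lottery is modest. Theorem 8 shows that no robust program can enlarge it.

## 4 Maximum Mistreatment

The *ex-post maximum mistreatment* of a program is the essential supremum, over students and draws, of the realized school minus $x$.

**Theorem 9.** *For any $F,\beta,p$ and $c\in(0,1)$, let $t\ge0$ be the least number with $|\{w>t\}|\le c$. The monotone rule $h(x)=\min\{g(x),x+t\}$ has cost at most $c$ and ex-post maximum mistreatment $(1-p)t$. No program of cost at most $c$ does better.*

*For Pareto potentials this value is $(1-p)(1-b)(1-c)$, and the school of a $G_2$ student is an $\alpha$-Lipschitz function of her potential.*

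This is strictly below the optimum over debiasing sets in FGVZ's Theorem 4. It is smaller by $pbc$ in their small-budget regime, and by the factor $1-pb$ in their large-budget regime.

FGVZ also ask how to obtain ex-post individual fairness with limited resources. Theorem 9 gives an answer for Pareto potentials when the Lipschitz condition of Dwork et al. (2012) is imposed on the assigned school. The constant $\alpha$ is that of the unbiased matching.

We finally turn to the maximum *expected* mistreatment $\sup_xD^+(x)$, the measure on which FGVZ evaluate PropM.

**Proposition 10.** *Let potentials be Pareto, and fix $p$ and $b$. As $c\to0$, the largest reduction in maximum expected mistreatment achievable by a robust program of cost $c$ is $(1-p+pb)\,c/b+o(c)$. The reduction under PropM is at most $2(1-b)(1-p+pb)\,c$.*

The ratio of the two coefficients is $1/(2b(1-b))\ge2$. Both results are proved in Appendix E.

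## 5 Discussion

The conflict between targeting and truthfulness arises from requiring every voucher to debias its holder fully. Once training can be pitched at a lower level, the worst-case price of truthfulness falls from unbounded to exactly two, for $p\le1/2$.

Our analysis has limitations. The incentive guarantees do not depend on $F$ or on common preferences, but the efficiency guarantees do. For $p>1/2$, or $p>2/5$ in the log-concave case, we obtain the tight factor only for total displacement, and total mistreatment remains open. Our lower bounds concern Definition 1 and do not determine the price of the weaker expected-rank notion. Finally, we have not tested these programs on admissions data.

## Appendix A: Proof of Lemma 2

A student who reports $x'$ faces the same lottery as the honest student $x'$. Since $p<1$, a strictly better final standing gives a strictly better school, whatever the reports. Hence $\{Y\le y\}$ is the event of attending a certain school or better, and (a) implies (b).

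Under (b), the $t$-quantile of $Y_x$ is nondecreasing in $x$. Drawing $t$ uniformly gives (c). Under (c), a worse report weakly worsens both the final standing and the tie-break in every draw, which gives (a).

Now consider an RVP. For $x<x'<g(x)$, condition (b) at $y=x'$ reads $\rho(x)\ge\rho(x')$. Since $w$ is bounded away from zero on compact subsets of $(0,1)$, any two points are joined by finitely many such steps. So $\rho$ is nonincreasing.

Conversely, if $\rho$ is nonincreasing, the rules that fully debias $\{\rho\ge t\}$ are monotone. Drawing $t$ uniformly gives (c). ∎

## Appendix B: Proof of Theorem 4

Every program of cost at most $c$ satisfies
$$G\le\int\rho w\le\tau c+\int(w-\tau)^+\qquad\text{for all }\tau\ge0.\tag{5}$$
If $c=0$ there is nothing to prove, and if $2c\ge1$ we debias everyone. So assume $0<2c<1$.

We construct a price $\lambda>0$ and a robust program of cost $2c$, neither depending on $p$, such that
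$$G-\Lambda\ge2\lambda c+\int(w-2\lambda)^+\qquad\text{whenever }p\le1/2.\tag{6}$$
Part 2 then follows from (3) and (5). So does part 1, because $G$ does not depend on $p$ and $\Lambda\ge0$.

### B.1 Reduction to one interval

Let
$$\ell(x)=\max_{t\in[0,1]}\min\Big\{\frac{w(t)}2,\ \min_{[x,t]}w\Big\},$$
where $[x,t]$ is the segment between $x$ and $t$. Since $\ell\ge w/2>0$ on $(0,1)$, there is $\lambda>0$ with $|\{\ell>\lambda\}|\le2c\le|\{\ell\ge\lambda\}|$.

The set $S^+=\{\ell\ge\lambda\}$ is the union of the components of $\{w\ge\lambda\}$ on which $w$ reaches $2\lambda$. The set $S^-=\{\ell>\lambda\}$ is the union of the components of $\{w>\lambda\}$ on which $w$ exceeds $2\lambda$. By (1), all these components have length at least $\lambda$, so there are finitely many.

**Lemma 11.** *Let $I$ be a component of $S^+$, and let $|S^-\cap I|\le m\le|I|$. There is a lottery over families of disjoint bands in $I$ that has cost $m$ and satisfies, for all $p\le1/2$,*
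$$G-\lambda m-\Lambda\ \ge\ R:=\int_I(w-2\lambda)^+ .$$

To deduce (6), split $2c$ into admissible amounts $m$, one per component, and run all the resulting lotteries. This program is robust by Lemma 2.

If $x<t$ do not lie in a common component, then $Y_x\le g(x)\le Y_t$ in every draw. So overtaking occurs only within components, and $D\ge0$ outside them. Thus $G$ and $\Lambda$ add over components. Since $\{w>2\lambda\}\subseteq S^+$, summing gives (6).

### B.2 Proof of Lemma 11

Measure standings and gaps in units of $\lambda$, so that $\lambda=1$, and write $V=V_1$. Let $I=[a_0,z]$. Then $w\ge1$ on $I$, with equality at both ends. Put $v=\min\{w,2\}-1\in[0,1]$, so that $w-1=v+(w-2)^+$.

Let $e$ be the last point of $I$ with $w(e)=2$, and let $z_0=e+1$. By (1), $z_0\le z$ and $\int_e^{z_0}v\ge1/2$.

Let $U=\{x\in I:w(x)>2\}$ and $L=|U|$. The set $U$ is open and lies to the left of $e$. By (1), for $x\in U$ the excess $w(x)-2$ is at most the distance from $x$ to the right end of its component of $U$. Hence
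$$w\le2+L\ \text{ on }I,\qquad R\le L^2/2.\tag{7}$$

If $L>0$, let $a_1=\inf(S^-\cap I)$. Then $w(a_1)=1$, and $U$ lies to the right of $a_1$. For $a\in\{a_0,a_1\}$ and $z'\in[z_0,z]$, the interval $(a,z')$ is a band, and (4) gives
$$V(a,z')\ge R+N(a),\qquad\text{where }N(a)=\int_a^e v\ \ge L.\tag{8}$$

We distinguish four cases. The first three use deterministic rules, for which $\Lambda=0$.

**Case 1: $L>0$ and $m\le z-a_1$.** Use the components of $S^-\cap I$ as bands. Each starts where $w=1$, so its fixed charge is $1/2$. Each contains a descent from $w=2$ on which $\int v\ge1/2$. Together they cover $U$, so their total value is at least $R$.

Now extend the bands to the right, each at most up to the start of the next band or to $z$. This reaches every total length up to $z-a_1$. It does not lower the value, since $w\ge1$.

**Case 2: $m\ge z_0-a_0$.** Use the band $(a_0,a_0+m)$ and apply (8).

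In the remaining cases, $m<z_0-a_0$, and $m>z-a_1$ if $L>0$.

**Case 3: $L\ge1$.** Use the band $(a,z)$ with $a=z-m\in(a_0,a_1)$. Here $w(a)=1+v(a)$, and (1) gives $\int_a^{a_1}v\ge v(a)^2/2$. Therefore
$$V(a,z)=V(a_1,z)+\int_a^{a_1}v+\tfrac12-\tfrac12\big(1+v(a)\big)^2\ \ge\ R+L-v(a)\ \ge\ R .$$

**Case 4: $L<1$.** By (7), $w\le3$ on $I$ and $R\le L/2$. Write $B_i=(a_i,z_0)$. We use one of two lotteries.

- If $L=0$ or $m\ge\frac25|B_0|$, draw $B_0$ with probability $q=m/|B_0|$. Put $a=a_0$.
- Otherwise, draw $B_0$ and $B_1$ with probabilities $q_0$ and $q_1$, where $q:=q_0+q_1=\frac25$ and $q_0|B_0|+q_1|B_1|=m$. This is possible because $\frac25|B_1|<m<\frac25|B_0|$. Put $a=a_1$.

With probability $1-q$ a student draws no band. Let $N=N(a)$. By (8) and $R\le N/2$,
$$G-m-R\ \ge\ qN-(1-q)R\ \ge\ \tfrac12(3q-1)N.\tag{9}$$

It remains to bound $\Lambda$. Let $d(x)=\mathbb E[Y_x-x]+\mathrm{in}(x)-\mathrm{out}(x)$. Since $p\le1/2$, equation (2) gives $D\ge pd$, and so $\Lambda\le\int d^-$. Outside $B_0$ we have $\mathrm{out}=0$ and hence $d\ge0$. On $B_0$,
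$$\mathbb E[Y_x-x]\ge(1-q)w(x)\ge1-q .$$

A student $x\in B_0$ can overtake only students in $\{t\in(a_0,x):g(t)>x\}$. This set is an interval ending at $x$. Call its length $u(x)$. Then
$$0<r<u(x)\quad\Longrightarrow\quad x-r\in I\ \text{ and }\ w(x-r)>r.\tag{10}$$
In particular, $u\le3$, and $u(x)\le2$ unless $x-2\in U$.

The rules in the lottery are monotone and pointwise ordered. So $x$ can overtake $t$ only if $x$ drew a strictly longer band than $t$, where no band counts as length zero.

If $q<2/5$, then $L=R=0$ and $\mathrm{out}\le2q(1-q)\le1-q$. Hence $\Lambda=0$, and the first inequality of (9) finishes the proof. Assume from now on that $q\ge2/5$. We split $B_0$ into three parts.

*(i) Students with $x\le a+1$.* In the one-band lottery $u\le1$, so $\mathrm{out}\le q(1-q)\le 1-q$. In the two-band lottery $u\le2$, so
$$\mathrm{out}\le2\big(q(1-q)+q_0q_1\big)\le\tfrac{14}{25}<1-q .$$
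In both cases $d\ge0$.

For the other two parts, let $a+1<x<z_0$. Every student counted by $u(x)$ lies to the right of $a$. Student $x$ overtakes such a student only if $x$ drew a band and that student drew none. If $x$ drew no band, she is overtaken by each $t\in(x,\min\{g(x),z_0\})$ who drew one. Thus
$$d(x)\ge(1-q)\big[w(x)+q\min\{w(x),z_0-x\}-q\,u(x)\big].\tag{11}$$

*(ii) Students with $a+1<x\le e$.* The bracket in (11) is at least $1+q-qu$. It can be negative only if $x-2\in U$, and it is always at least $1-2q$. These students therefore contribute to $\int d^-$ at most
$$(1-q)(2q-1)^+L\ \le\ \tfrac12(1-q)(3q-1)N .$$

*(iii) Students with $\max\{a+1,e\}<x<z_0$.* Let $M\in[0,2]$ be the supremum of $(u-1)^+$ over these students. For such an $x$ and $1<r<u(x)$, the point $x-r$ lies in $(a,e)$. By (10), $v(x-r)\ge\min\{r-1,1\}$. Hence
$$N\ge\int_0^M\min\{r,1\}\,dr\ge\tfrac38M^2 .$$

Now write $x=z_0-r$ with $0<r<1$. By (1), $w(x)\ge1+r$. Since $M\le2$, the bracket in (11) is at least
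$$(1+q)r+(1-q)-qM\ \ge\ (1+q)r-\tfrac12(3q-1)M .$$
Integrating the negative part, and using $3q-1\le1+q$, we find that these students contribute at most
$$(1-q)\frac{(3q-1)^2M^2}{8(1+q)}\ \le\ \tfrac13(1-q)(3q-1)N .$$

Adding the three parts and using $1-q\le3/5$ gives
$$\Lambda\le\tfrac56(1-q)(3q-1)N\le\tfrac12(3q-1)N .$$
Together with (9), this proves the lemma. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Auxiliary results

**Lemma 12.** *Let $\lambda>0$, and consider any robust program.*

1. *If $V_\lambda\le0$ for all bands, then $G\le\lambda C$.*
2. *If $\{w>\lambda\}$ is an interval, then $G-\lambda C\le\max\{0,\sup V_\lambda\}$, where the supremum is over bands.*

*Proof.* By Lemma 2 and linearity, it suffices to treat a monotone rule $h$. If $h(x)<g(x)$, the same holds slightly to the left of $x$, because $g$ is continuous. So the components of $\{h<g\}$ are countably many nondegenerate intervals, none containing its left endpoint.

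On a component with endpoints $a<z$ we have $h(x)\ge\max\{x,g(a)\}$, since either $h(a)=g(a)$ or $a=0$. Therefore $G-\lambda C$ is at most the sum, over components, of
$$J(a,z)=\int_a^zf_a,\qquad\text{where } f_a(x)=\min\{w(x),\,g(x)-g(a)\}-\lambda .$$

Suppose $J(a,z)>0$. Then $g(a)<1$. Since $f_a$ is nondecreasing on $[a,g(a)]$, replacing $z$ by $\max\{z,g(a)\}$ does not decrease $J$. The result is a band, and on bands $J=V_\lambda$. So every positive value of $J$ is at most $\sup V_\lambda$, which proves part 1.

For part 2, take finitely many components with $J>0$, with endpoints $(a_1,z_1),\dots,(a_k,z_k)$ from left to right. Clearly $f_{a_1}\ge f_{a_i}$. Each of these components contains a point where its integrand is positive. So a point $x$ between two of them has both $w(x)>\lambda$ and $g(x)-g(a_1)>\lambda$, which means $f_{a_1}(x)>0$. Hence
$$\sum_iJ(a_i,z_i)\le J(a_1,z_k)\le\sup V_\lambda .$$
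Taking the supremum over finite families finishes the proof. ∎

Finite markets require an approximate version of part 1.

**Lemma 13.** *Let $\lambda>0$ and $\delta,\xi\ge0$, and suppose $V_\lambda\le0$ for all bands. If a program satisfies*
$$\Pr(Y_{x'}\le y)\le\Pr(Y_x\le y+\delta)+\xi\qquad\text{for all }x\le x'\text{ and all }y,$$
*then $G\le(\lambda+\delta)C+\xi$.*

*Proof.* For $t$ uniform on $(0,1)$, define
$$h_t(x')=\max\big\{x',\ \sup\{g(x):x\le x',\ \rho(x)<t\}\big\},$$
with $\sup\emptyset=0$. This is a monotone rule, and it equals $g$ wherever $\rho<t$. Its expected cost is therefore at most $C$. By Lemma 12, its expected gain is at most $\lambda C$.

For $x'\le y<g(x')-\delta$, the hypothesis gives
$$\Pr(Y_{x'}\le y)-\xi\ \le\ \inf\{\rho(x):x\le x',\ g(x)>y+\delta\}\ =\ \Pr\big(h_t(x')\le y+\delta\big).$$
For the remaining $y<g(x')$, we use $\Pr(Y_{x'}\le y)\le\rho(x')$. Integrating over $y\in[x',g(x'))$ yields
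$$\mathbb E[g(x')-Y_{x'}]\le\mathbb E[g(x')-h_t(x')]+\delta\rho(x')+\xi .$$
Now integrate over $x'$. ∎

### C.2 A family of distributions

Take $0<x_0<x_1<1$ and $\eta>0$ with $(1+\eta)x_0<1$. Let $g$ equal $(1+\eta)x$ on $[0,x_0]$, equal $1$ on $[x_1,1]$, and be linear in between. Write $g^{-1}$ for the inverse of its restriction to $[0,x_1]$.

For every $\beta$, this $g$ comes from a distribution. Let $\bar F$ decrease linearly from $1$ to $x_1$ on $[1,1/\beta]$, and extend it by $\bar F(\theta/\beta)=g^{-1}(\bar F(\theta))$. Then $\bar F$ is continuous and strictly decreasing, tends to $0$, and satisfies $\bar F(\beta\theta)=g(\bar F(\theta))$.

### C.3 Proof of Theorem 5

Put $H=1+(1+\eta)^{-1/2}$, $x_0=1/(1+H\eta)$ and $\lambda=\eta x_0$. Then $w(x_0)=\lambda$ and $1-x_0=H\lambda$. Choose $\eta$ small enough that $H>K$. Then choose $x_1$ close enough to $x_0$ that $w(x_1)=1-x_1>K\lambda$.

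**Every band has $V_\lambda\le0$.** If $z\le x_0$, then $w\le\lambda$ on the band. If $a\ge x_0$, every student gains at most $1-g(x_0)=(H-1)\lambda<\lambda$. Otherwise let $r=x_0-a$. Using $w(x)\le1-x$ to the right of $x_0$, we get
$$2V_\lambda(a,z)\le(H-1)^2\lambda^2-\eta r^2-(\lambda-\eta r)^2\le0 .$$
The last step holds because the minimum of $\eta r^2+(\lambda-\eta r)^2$ is $\lambda^2/(1+\eta)$.

**The competing RVP.** Let $\psi\ge0$ be Lipschitz, with integral $1$, and supported on a compact interval where $w>K\lambda$. Put $\gamma=\int\psi w>K\lambda$ and $\rho=c\psi$. For this RVP, (2) becomes
$$D(x)=(1-\rho(x))\Big[(1-p)w(x)+p\int_x^{g(x)}\rho\Big]-p\,\rho(x)\int_{g^{-1}(x)}^x(1-\rho).$$
Off the support of $\psi$ we have $D\ge0$. On the support, $D=(1-p)w+O(c)>0$ for small $c$. Hence $\sigma(\rho)=(1-p)(W-\gamma c)$.

Since $g$ and $g^{-1}$ are Lipschitz, $D-(1-p)w$ has Lipschitz constant $O(c)$. The function $x+(1-p)w(x)$ has slope at least $p$. So $x+D(x)$ is increasing for small $c$, and $\rho$ is incentive compatible in expected rank.

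**Part 1.** By Lemma 12, a robust program of cost at most $Kc$ has $G\le K\lambda c<\gamma c$. Now apply (3).

**Part 2.** Let $c'=Kc$, $\delta=c'/(1-p)$ and $s_0(y)=(1-p)y+p\,g^{-1}(y)$. Fix a $G_2$ student. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ the empirical cdfs of the other students' true standings in both groups are uniformly within $o(1)$ of the uniform cdf. All error terms below are uniform over mechanisms.

On this event, the following hold for every $y$ with $0\le y<1-\delta$.

- If her final standing is at most $y$, her school is at most $s_0(y)+pc'+o(1)$. Indeed, anyone ahead of her either has untrained standing at most $y$ or holds a voucher.
- If her final standing exceeds $y+\delta$, her school is at least $s_0(y+\delta)-o(1)\ge s_0(y)+c'-o(1)$.

For large $n$, some school $j$ separates these two ranges. Let $Y_x$ be her final standing when she reports $x$ and the others are honest. Bayesian robustness at school $j$ gives
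$$\Pr(Y_{x'}\le y)\le\Pr(Y_x\le y+\delta)+o(1)\qquad\text{for }x\le x' .$$
For all other $y$ this inequality is trivial.

Apply Lemma 13 to the laws of the $Y_x$, and average over the $G_2$ students. Their expected average gain is at most $(\lambda+\delta)c'+o(1)$.

Swaps within $G_2$ cancel in the sum of displacements. Hence the expected average displacement equals $1-p$ times the expected average of $Y_i-x_i$, up to $o(1)$. It is therefore at least
$$(1-p)\big(W-(\lambda+\delta)Kc\big)-o(1).$$
For small $c$ we have $(\lambda+\delta)K<\gamma$, which gives the claimed margin. ∎

### C.4 Proof of Proposition 6

In the family of Section C.2, fix $x_0=1-\varepsilon$, and let $\eta\to0$ and $x_1\to x_0$. The band $(x_0,1)$ has cost $\varepsilon$, and
$$\frac{\sigma}{1-p}=\int_0^{x_0}w+\tfrac12w(x_0)^2\longrightarrow0 .$$
An IwP lottery of cost at most $1-2\varepsilon$ has $\rho\le(1-2\varepsilon)/(1-\varepsilon)\le1-\varepsilon$ on $[x_0,1)$. By (3), it has $\sigma/(1-p)\ge\varepsilon\int_{x_0}^1w$, and this lower bound tends to $\varepsilon^3/2>0$. ∎

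## Appendix D: Proofs from Section 3.3

**Lemma 14.** *Let $w$ be concave, let $p\le2/5$, and let $(a,z)$ be a band with $\max w\le\frac32w(z)$. If each student is offered this band with probability $q$, then $\Lambda=0$.*

*Proof.* Students outside the band overtake nobody. For $x$ in the band, define $u(x)$ as in Appendix B, with $a$ in place of $a_0$. As in (10), $u(x)\le\max_{[a,x]}w$. This maximum equals $w(x)$ before the peak of $w$. After the peak, it is at most $\frac32w(z)\le\frac32w(x)$. Hence
$$D(x)\ge(1-q)\big[(1-p)w(x)-pq\,u(x)\big]\ge(1-q)\big(1-\tfrac52p\big)w(x)\ge0 .\qquad∎$$

### D.1 Proof of Theorem 8

Here $w(x)=\min\{(1-b)x/b,\ 1-x\}$ and $W=(1-b)/2$. Fix $0<\lambda<1-b$.

A band with positive value has $a<b$ and meets $\{w>\lambda\}$. Its value is therefore at most $\int_a^{1-\lambda}(w-\lambda)-w(a)^2/2$. The derivative of this expression in $a$ is $\lambda-w(a)/b$, so it is maximized at $a=b^2\lambda/(1-b)$.

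The interval $B_\lambda=(b^2\lambda/(1-b),\,1-\lambda)$ is itself a band. Its value and length are
$$\Phi(\lambda)=\frac{(1-b-\lambda)^2}{2(1-b)}-\frac{b\lambda^2}2,\qquad |B_\lambda|=1-\frac{\lambda(1-s^2)}{1-b}.$$
Let $\lambda^*=(1-b)/(1+s)$. Then $\Phi\ge0$ on $(0,\lambda^*]$, $\Phi(\lambda^*)=0$ and $|B_{\lambda^*}|=s$. By Lemma 12, every robust program of cost at most $c$ satisfies
$$G\le\lambda c+\Phi(\lambda)\qquad(0<\lambda\le\lambda^*).\tag{12}$$

If $c\ge s$, the $\lambda$ in the statement gives $|B_\lambda|=c$. So $B_\lambda$ attains (12). It has $\Lambda=0$ and
$$W-G=\frac{\lambda(1-c)}2=W\,\frac{(1-c)^2}{1-s^2}.$$

If $c\le s$, offering $B_{\lambda^*}$ with probability $c/s$ attains (12) at $\lambda^*$. It has $W-G=W\big(1-2c/(1+s)\big)$. Since $\max w=(1+s)\lambda^*\le\frac32\lambda^*$, Lemma 14 gives $\Lambda=0$ for $p\le2/5$.

In both cases, (3) completes the proof. ∎

For the table in Section 3.3, note that an IwP lottery is a mixture of bands $(0,z)$. Its gain per voucher is thus at most $\max_z\frac1z\int_0^zw=1-\sqrt b$.

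### D.2 Proof of Theorem 7

Let $\phi$ be the density of $\log Z$. Almost everywhere, $g'(x)=\phi(t+\log\beta)/\phi(t)$, where $t=\log\bar F^{-1}(x)$. By log-concavity, this ratio is nondecreasing in $t$. Hence $g$ and $w$ are concave.

We may assume $0<\frac32c<1$. For $0<\lambda\le\lambda_0:=\frac23\max w$, define four points:

- $a$, the first point with $w=\lambda/2$;
- $a'$ and $e$, the first and last points with $w=3\lambda/2$;
- $z$, the last point with $w=\lambda$.

By (1), $z-e\ge\lambda/2$, so $(a,z)$ is a band. Also by (1), $\int_e^z(w-\lambda)\ge\lambda^2/8=w(a)^2/2$. By concavity, $\int_a^{a'}(w-\lambda)\ge0$. Therefore
$$V_\lambda(a,z)\ge\int\big(w-\tfrac32\lambda\big)^+ .$$

The length of this band is continuous in $\lambda$ and tends to $1$ as $\lambda\to0$. If some $\lambda\le\lambda_0$ gives length $\frac32c$, use that band deterministically.

Otherwise the band for $\lambda=\lambda_0$ is longer than $\frac32c$, and we offer it with the probability that gives cost $\frac32c$. In this case $\int(w-\frac32\lambda)^+=0$, and Lemma 14 gives $\Lambda=0$ for $p\le2/5$.

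Either way, $G\ge\frac32\lambda c+\int(w-\frac32\lambda)^+$. The upper bound follows from (3) and (5).

For tightness, take Pareto potentials with $b=1/2$. By Section D.1, every band has $V_{\lambda^*}\le0$, while $\max w=\frac32\lambda^*$. The competing RVP and the argument for part 1 in Section C.3 then apply for every $K<3/2$. ∎

## Appendix E: Proofs from Section 4

### E.1 Proof of Theorem 9

The rule is a minimum of two nondecreasing functions, and it uses vouchers exactly on $\{w>t\}$. By (2), its displacement is $(1-p)\min\{w,t\}$.

Now take any program of cost at most $c$, and any $t'<t$. Since $|\{w>t'\}|>c$, a positive mass of students with $w>t'$ receive no voucher. They overtake nobody, so their realized displacement exceeds $(1-p)t'$.

For Pareto potentials, $|\{w>t\}|=1-t/(1-b)$, so $t=(1-b)(1-c)$. A student with potential $\theta\ge1$ attends school
$$p\,\theta^{-\alpha}+(1-p)\min\big\{\min\{1,(\beta\theta)^{-\alpha}\},\ \theta^{-\alpha}+t\big\}.$$
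Both $\theta^{-\alpha}$ and $\min\{1,(\beta\theta)^{-\alpha}\}$ are $\alpha$-Lipschitz on $[1,\infty)$, so this expression is too. ∎

### E.2 Proof of Proposition 10

Without vouchers, the maximum is $(1-p)(1-b)$, attained at $x=b$. Under any program, a final standing $y$ leads to a school no better than $(1-p+pb)y$. Hence
$$D(b)\ge(1-p)(1-b)-(1-p+pb)\,\mathbb E[1-Y_b].$$

PropM has $\rho(b)=2c$, so $\mathbb E[1-Y_b]=2c(1-b)$. For a robust program, Lemma 2 gives $\Pr(Y_b<y)\le\Pr(Y_{by}<y)=\rho(by)$ for $b\le y\le1$. Integrating over $y$ yields $\mathbb E[1-Y_b]\le c/b$. This proves both upper bounds on the reduction.

To attain the robust bound, offer the band $(b^2,\,b+\sqrt c)$ with probability $q=c/(b-b^2+\sqrt c)$. Every student has $D\le(1-p)w+pc$. So students with $|x-b|\ge\sqrt c$ have $D\le(1-p)(1-b)-\Omega(\sqrt c)$.

For $|x-b|<\sqrt c$ we have
$$\mathbb E[Y_x-x]\le(1-q)(1-b)+q\sqrt c,\qquad \mathrm{in}(x)\le2q\sqrt c,\qquad \mathrm{out}(x)\ge q(1-q)\big(b-b^2-\sqrt c\big).$$
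Substituting into (2) gives
$$D(x)\le(1-p)(1-b)-(1-p+pb)\,\frac cb+O(c^{3/2}).\qquad∎$$
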